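# Sharp Worst-Case Size of Nearly Invariant Koopman Dictionaries for Injective Aperiodic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The square root of the consistency index is the worst relative one-step error of Extended Dynamic Mode Decomposition (EDMD) over the span of a full-rank dictionary. We determine when a dictionary containing the state can make this error small, and how many functions this takes. The sampling measure need not be invariant. We assume that it gives no mass to single points or to the set of periodic points. We also assume that the state has finite fourth moments before and after one step, and is nondegenerate where these two distributions overlap. Arbitrarily small error is then attainable if and only if the map is injective on a set of full measure. In that case $O(n\varepsilon^{-1}\sqrt{\log(\kappa/\varepsilon)})$ functions give error $\varepsilon$, where $n$ is the state dimension and $\kappa$ is a moment ratio. For each fixed bound $\kappa\le\kappa_0$ with $\kappa_0\ge10$, and $n\ge2$, this order is optimal in the worst case, including the square root of the logarithm. The proof establishes existence and does not control the regularity of the dictionary.

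## I. Introduction

Koopman methods model a nonlinear system by a linear one acting on finitely many observables. For the model to be useful, the observables should include the state, and their span should be nearly invariant. Haseli and Cortés [1] showed that the second requirement is measured by the consistency index, which compares EDMD forward and backward in time. They closed by proposing to minimize this index over dictionaries that include the state. Such a program presupposes that good dictionaries exist and are not too large. This paper determines when that is so.

*Literature Review:* EDMD [2] projects the action of the Koopman operator onto the span of a dictionary. For bounded Koopman operators it converges strongly as the dictionary becomes complete [3], but this does not control the worst error on the span. That error was identified in [1] and extended to general inner products, as invariance proximity, in [4]. It underlies recent methods for pruning and certifying a given dictionary [5]–[7]; see [8] for a survey. These methods do not guarantee an accurate subspace that retains the state.

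Exactly invariant dictionaries containing the state are often unavailable [9], [10], although eigenfunctions are plentiful in regions without recurrence [11]. Dictionary size has been studied through entropy bounds for finite-time prediction [12], assumed approximation rates [13], and spectral residuals [14]. These works use other error criteria.

The closest general results come from operator theory. For an invertible map with an invariant sampling measure, the Koopman operator is unitary. Cutting its spectrum into short arcs, as in the Weyl–von Neumann argument, places any $d$ functions in an $\varepsilon$-invariant space of dimension $O(d/\varepsilon)$. For a general bounded operator, the existence of such spaces is Halmos's quasitriangularity [15]. Apostol, Foiaş and Voiculescu [16] characterized it by a Fredholm index condition. Their theorem concerns absolute error and gives no dimension bound. With non-invariant sampling, the Koopman operator can be non-normal, unbounded, or not well defined on $L^2$. We know of no earlier general size bound in that setting.

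*Statement of Contributions:*¹ We work under the sampling, moment and overlap conditions of Assumption 3.2. If the map is injective on a set of full measure, we show that any $d$ observables extend to a dictionary with relative error $\varepsilon$ and size at most a constant times

$$
\frac d\varepsilon\Big(1+\min\Big\{\frac\gamma\varepsilon,\sqrt{\log\frac\kappa\varepsilon}\Big\}\Big).
$$

Here $\gamma\in[0,\infty]$ measures the failure of invariance of the sampling measure. No smoothness, stability or spectral hypothesis is used. We prove a matching worst-case lower bound for $\varepsilon\le10^{-4}$, over systems with $\gamma\le\gamma_0$ and $\kappa\le\kappa_0$, for all $\gamma_0\le1$ and $\kappa_0\ge10$. When the observables are the state coordinates, injectivity is also necessary. This last fact is a short consequence of the forward-backward symmetry found in [1].

¹ We write $|\cdot|$ for the Euclidean norm and $|v|_Y^2=vYv^T$ for a row vector $v$ and a matrix $Y\succeq0$. The orthogonal projection onto $\mathcal S$ is $P_{\mathcal S}$. The push-forward of $\mu$ by $T$ is $T_*\mu$, and $\mu\wedge\mu'$ is the largest measure below both $\mu$ and $\mu'$. For a sequence $\psi$, we set $\nabla\psi(t)=\psi(t+1)-\psi(t)$.

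## II. Preliminaries

*Koopman Operator:* Let $\mathcal M\subseteq\mathbb R^n$ be a Borel set and $T:\mathcal M\to\mathcal M$ a Borel map. The system $x^+=T(x)$ has Koopman operator $\mathcal Kf=f\circ T$. States are sampled from a probability measure $\mu$, so their successors have law $\mu^+=T_*\mu$. Functions are defined pointwise, and $\|\cdot\|$ is the norm of $L^2(\mu)$. Thus $\|\mathcal Kf\|=\|f\|_{L^2(\mu^+)}$. We call $T$ *essentially injective* if it is injective on a Borel set of full $\mu$-measure.

*EDMD and the Consistency Index:* We build the full-rank assumption of [1] into the notion of a dictionary.

**Definition 2.1** *(Dictionary):* A dictionary of size $N$ is a Borel map $D:\mathcal M\to\mathbb R^{1\times N}$ such that the entries of $D$ are linearly independent elements of $L^2(\mu)$, and so are the entries of $D^+=D\circ T$. □

The forward and backward EDMD matrices are

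$$
K_F=\Big(\int D^TD\,d\mu\Big)^{-1}\int D^TD^+d\mu,\qquad
K_B=\Big(\int (D^+)^TD^+d\mu\Big)^{-1}\int (D^+)^TD\,d\mu .
$$

The *consistency index* $\mathcal I_C(D)$ is the spectral radius of $I-K_FK_B$. It is a continuous function of the Gram matrix of $[D,D^+]$. In particular, the index computed from independent samples converges to it almost surely.

Theorems 5.1 and 5.3 of [1] depend only on this Gram matrix; see also [4]. With $\mathcal S=\operatorname{span}(D)$, they state that

$$
\sqrt{\mathcal I_C(D)}=\max_{0\ne f\in\mathcal S}\frac{\|\mathcal Kf-P_{\mathcal S}\mathcal Kf\|}{\|\mathcal Kf\|}=\|P_{\mathcal{KS}}-P_{\mathcal S}\|. \tag{1}
$$

## III. Motivation and Problem Statement

Enlarging a dictionary need not reduce its index.

**Example 3.1** *(Two Ways to Have Index One):* Let $T$ be Arnold's cat map with uniform sampling. The operator $\mathcal K$ moves each nonconstant Fourier mode along an infinite orbit of modes. Any finite set of real Fourier modes, not all constant, therefore contains one whose image is orthogonal to the set. Its index is $1$.

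Next let $T(x)=rx(1-x)$ on $[0,1]$, with $0<r\le4$ and uniform sampling. By symmetry, $x-\frac12$ is orthogonal to every square-integrable function $f\circ T$. By (1), every dictionary containing $1$ and $x$ has index $1$. □

The second failure is unavoidable, whereas the first turns out to be caused by the choice of functions. To treat both, let $g:\mathcal M\to\mathbb R^{1\times d}$ list the Borel observables that we want to keep. The main case is the state, $g(x)=x^T$. Put $\sigma=\mu\wedge\mu^+$.

**Assumption 3.2** *(Sampling, Moments and Overlap):*

(a) The measure $\mu$ has no atoms, and the periodic points of $T$ form a $\mu$-null set.

(b) The entries of $g$ lie in $L^4(\mu+\mu^+)$ and are linearly independent in $L^2(\sigma)$. □

On a bounded $\mathcal M$, the state satisfies (b) if $\mu$ has a Lebesgue density and is not singular to $\mu^+$. It also does if $\mu$ is invariant and is not carried by a proper linear subspace.

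Our bounds involve two parameters,

$$
\kappa=\max_{c\ne0}\frac{\|gc\|_{L^4(\mu+\mu^+)}}{\|gc\|_{L^2(\sigma)}}\in[1,\infty),\qquad
\gamma=\inf\{v\ge0: e^{-v}\mu\le\mu^+\le e^v\mu\},
$$

with $\inf\emptyset=\infty$. The measure $\mu$ is invariant exactly when $\gamma=0$.

**Problem 3.3** *(Existence and Size of Consistent Dictionaries):* Let $N_g(\varepsilon)$ be the least size of a dictionary that includes the entries of $g$ and satisfies $\sqrt{\mathcal I_C}\le\varepsilon$. Set $N_g(\varepsilon)=\infty$ if there is none.

(a) When $g$ is the state, for which systems is $N_g(\varepsilon)$ finite for all $\varepsilon>0$?

(b) For those systems, how large can $N_g(\varepsilon)$ be? □

## IV. Existence and Size of Consistent Dictionaries

The answer is expressed through the function

$$
\Phi(\varepsilon,\gamma,\kappa)=\frac1\varepsilon\Big(1+\min\Big\{\frac\gamma\varepsilon,\sqrt{\log\frac\kappa\varepsilon}\Big\}\Big).
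$$

**Theorem 4.1** *(Universal Size Bound):* There is an absolute constant $C$ with the following property. If Assumption 3.2 holds and $T$ is essentially injective, then

$$
N_g(\varepsilon)\le C\,d\,\Phi(\varepsilon,\gamma,\kappa)\qquad\text{for all }\varepsilon\in(0,1).
$$

The value $\gamma=\infty$ is allowed. If $\mathcal M$ is bounded, the functions added to $g$ can be taken to be polynomials.

**Theorem 4.2** *(Matching Lower Bound):* Let $n\ge2$, $1\le d\le n$, $0<\varepsilon\le10^{-4}$, $0\le\gamma_0\le1$ and $\kappa_0\ge10$. There exist a finite union $\mathcal M\subset\mathbb R^n$ of disjoint closed spherical shells, a real-analytic diffeomorphism $T$ of $\mathcal M$, and a probability measure $\mu$ with a density, such that $g(x)=[x_1,\dots,x_d]$ satisfies Assumption 3.2 with $\gamma\le\gamma_0$ and $\kappa\le\kappa_0$, and

$$
N_g(\varepsilon)\ge\tfrac1{50}\,d\,\Phi(\varepsilon,\gamma_0,\kappa_0).
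$$

These theorems are proved in Sections V and VI. We first deduce the answer to Problem 3.3(a).

**Corollary 4.3** *(Injectivity Characterizes Existence):* Let $g(x)=x^T$ and let Assumption 3.2 hold. Then $N_g(\varepsilon)<\infty$ for all $\varepsilon>0$ if and only if $T$ is essentially injective. Moreover, every dictionary that includes the state satisfies

$$
\sqrt{\mathcal I_C(D)}\ge\max_{c\neq0}\frac{\|gc-\mathbb E_\mu[gc\mid T]\|}{\|gc\|}. \tag{2}
$$

*Proof:* By the last expression in (1), $\|f-P_{\mathcal{KS}}f\|\le\sqrt{\mathcal I_C(D)}\,\|f\|$ for $f\in\mathcal S$. Every element of $\mathcal{KS}$ is a function of $T(x)$, and the conditional expectation is the best approximation by such functions. This proves (2).

If the index can be made arbitrarily small, (2) gives a Borel map $h$ with $x=h(T(x))$ almost everywhere. Hence $T$ is essentially injective. The converse is Theorem 4.1. ∎

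**Remark 4.4** *(The Cost of Non-Invariant Sampling):* Fix $\kappa_0\ge10$. In the range of Theorem 4.2, the worst-case size has three regimes:

- order $d/\varepsilon$ for $\gamma_0\le\varepsilon$;
- order $d\gamma_0/\varepsilon^2$ for $\varepsilon\le\gamma_0\le\varepsilon\sqrt{\log(1/\varepsilon)}$;
- order $d\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$ for larger $\gamma_0$.

Removing the bound on $\gamma$ altogether costs nothing further. The state dimension enters only through $d$ and $\kappa$. □

**Remark 4.5** *(Scope):* Theorem 4.1 counts functions. It gives no bound on their degree or Lipschitz constants, and no algorithm for learning them. The system in Theorem 4.2 depends on $\varepsilon$, and particular systems can need far fewer functions. The necessity of injectivity uses the full rank of $D^+$, which follows from that of $D$ when $\mu\ll\mu^+$. □

## V. Construction of Consistent Dictionaries

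We store pieces of the signal $g(T^tx)$ in a cyclic register and switch them on and off gradually along orbits. Closing a weighted shift into a cycle by gradual changes is the idea of Berg's technique [17]. Here the weights are arbitrary, and the error must be small relative to every function in the span. We handle both difficulties by convex duality.

### A. Orbit Weights and Parameters

Assume the hypotheses of Theorem 4.1. After a change of basis, $\|gc\|_{L^2(\sigma)}=|c|$ for all $c$.

We may also assume that $T$ is a Borel bijection, without periodic points, of a standard Borel space. To see this, let $T$ be injective on a Borel set $\mathcal M_0$ of full measure. By the Lusin–Souslin theorem [18, §15.A], $T(\mathcal M_0)$ is Borel and the inverse map on it is Borel. Attach a new forward half-orbit to each point outside $\mathcal M_0$, and a new backward half-orbit to each point outside $T(\mathcal M_0)$. Extend $g$ by zero, and delete the invariant null set of periodic points. None of this affects the Gram matrix of $[D,D^+]$ for any $D$.

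Let $\nu=\sum_{t\in\mathbb Z}2^{-|t|}(T^{-t})_*\mu$, and let $J_t$ be the density of $(T^{-t})_*\mu$ with respect to $\nu$. Then

$$
\int f(T^tx)J_t(x)\,d\nu=\int f\,d\mu,\qquad \int f(T^tx)J_{t-1}(x)\,d\nu=\int f\,d\mu^+. \tag{3}
$$

Set $\eta=\varepsilon/5$ and $\ell=\lceil4/\eta\rceil$. Let $\Gamma$ be the least positive integer with

$$
\Gamma\ge\min\big\{\gamma\ell,\sqrt{8\log(4\kappa/\eta)}\big\}, \tag{4}
$$

and put $B=6\Gamma+6$, $L=B\ell$ and $N=dL$. Then $N\le Cd\,\Phi(\varepsilon,\gamma,\kappa)$ for an absolute constant $C$.

Divide $\mathbb Z$ into blocks $I_b=\{b\ell,\dots,(b+1)\ell-1\}$. Let $j_b(x)$ be the geometric mean of $J_t(x)$ over $t\in I_b$. By (3), the arithmetic-geometric mean inequality and Fatou's lemma,

$$
\int j_b\,d\nu\le1,\qquad \liminf_{b\to+\infty}j_b<\infty\ \text{ and }\ \liminf_{b\to-\infty}j_b<\infty\quad\nu\text{-a.e.} \tag{5}
$$

The largest decay and growth rates of these weights are

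$$
\alpha=\inf\{v\ge0:j_b\le e^vj_{b+1}\text{ a.e. for all }b\},\qquad
\beta=\inf\{v\ge0:j_{b+1}\le e^vj_b\text{ a.e. for all }b\}.
$$

Each infimum is attained when it is finite. If $\gamma<\infty$, then $e^{-\gamma}J_t\le J_{t-1}\le e^\gamma J_t$, so $\alpha,\beta\le\gamma\ell$. Define

$$
\alpha'=\min\{\alpha,\Gamma\},\qquad\beta'=\min\{\beta,\Gamma\},\qquad\lambda=e^{B(\alpha'-\beta')/4}.
$$

The register is the space $\mathcal P$ of sequences $p:\mathbb Z\to\mathbb R^{1\times d}$ with $p(t+L)=\lambda p(t)$. We identify $p$ with the row $[p(0),\dots,p(L-1)]\in\mathbb R^{1\times N}$. Let $A$ be the matrix of the shift, $(pA)(t)=p(t+1)$, so that $A^L=\lambda I$. A *pulse* is an element of $\mathcal P$ supported in $I_0+L\mathbb Z$.

Finally, let $w$ be the unit vector of $\ell^2(\mathbb Z)$ that is supported in $I_0$ and proportional there to $\sin(\pi(t+1)/(\ell+1))$. It satisfies

$$
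|\nabla w|=2\sin\frac{\pi}{2\ell+2}\le\eta. \tag{6}
$$

### B. A Convex Relaxation

**Definition 5.1** *(Packet):* A packet consists of a type $s\in\{0,1\}$ and bounded Borel maps $x\mapsto p_x\in\mathcal P$ and $x\mapsto\psi_x$. The $\psi_x$ are real sequences supported in a common finite interval. The matrices of the packet are

$$
G=\int\sum_tJ_t(x)\big[(\nabla\psi_x(t))^2-\eta^2\psi_x(t)^2\big](p_xA^{t+1})^T(p_xA^{t+1})\,d\nu,
$$

$$
E=\int\sum_t\big(J_t(x)+J_{t-1}(x)\big)\,e_x(t)^Te_x(t)\,d\nu,
$$

where $e_x(t)=\psi_x(t)p_x(t)-s\,w_t\,g(T^tx)$. □

The matrix $G$ compares the switching error with the size of the packet. The matrix $E$ records how well the packet reproduces $g$ if $s=1$, or zero if $s=0$.

**Proposition 5.2** *(Feasibility of the Relaxation):* There are finitely many packets, with types $s_i$ and matrices $G_i,E_i$, and numbers $\theta_i\ge0$, such that

$$
\sum_i\theta_is_i=1,\qquad\sum_i\theta_iG_i\prec0,\qquad\sum_i\theta_iE_i\prec\eta^2I. \tag{7}
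$$

To prove this we study a hypothetical separating functional, given by matrices $Y\succeq0$ and $Z\succeq0$. For $p\in\mathcal P$, put $y_p(t)=|pA^{t+1}|_Y^2$. Let $a_b$ be the geometric mean of $y_p$ over $I_b$, so that $a_{b+B}=\lambda^2a_b$. Let $\zeta=\sum_{t\in I_0}|p(t)|_Z^2$.

The next lemma is the core of the argument. Its factor $e^{-\Gamma^2}$, obtained from only $O(\Gamma)$ blocks, is the source of the square root in Theorem 4.1.

**Lemma 5.3** *(Every Pulse Can Be Switched Cheaply):* Suppose that $\operatorname{tr}(YG)+\operatorname{tr}(ZE)\ge0$ for all packets of type $0$.

(a) For each pulse $p$ there are integers $-B<b^-<0<b^+<B$, depending on $p$ in a Borel way, such that

$$
a_{b^-}j_{b^-}+a_{b^+}j_{b^+}-9\sum_{b^-<b<b^+}a_bj_b\le\frac{\ell\zeta}2\,e^{-\Gamma^2}\sum_{|b|<B}j_b \tag{8}
$$

outside a $\nu$-null set independent of $p$. If $\alpha,\beta\le\Gamma$, the right side can be replaced by $0$.

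(b) If $Z=0$, then $Y=0$.

*Proof:* **Step 1: A pointwise inequality.** Apply the hypothesis with constant $p_x=p$ and with $\psi_x=\mathbf 1_X(x)\psi$, where $X$ is any Borel set. This gives, for almost every $x$,

$$
\sum_tJ_ty_p(t)\big[(\nabla\psi(t))^2-\eta^2\psi(t)^2\big]+\sum_t(J_t+J_{t-1})\psi(t)^2|p(t)|_Z^2\ge0. \tag{9}
$$

By continuity and separability, one null set serves for all $p\in\mathcal P$ and all finitely supported $\psi$. Translating $p$ and $\psi$ shows that (9) holds for every translate of the sequence $(J_t(x))_t$. Integrating in $x$ shows that it also holds for the constant sequence $J_t\equiv1$.

Now fix a pulse $p$. If $a_b=0$ for some $1\le b\le B-1$, then (a) holds with $b^+=b$ and $b^-=b-B$. In Steps 2–4 we assume $a_1,\dots,a_{B-1}>0$, and we put $u_b=\log(a_{b+1}/a_b)$ for $1\le b\le B-2$.

**Step 2: The slopes $u_b$ cross $[-\beta',\alpha']$ quickly.** Let $2\le b\le B-2$ and $k\in\mathbb Z$. In (9), translate $J$ by $(k-b)\ell$. Use the cutoff of Lemma A.1 for the resulting weights $y_p(t)J_{t+(k-b)\ell}$, with end blocks $b-1$ and $b+1$. The second sum in (9) vanishes because $p$ is a pulse. Geometric means are multiplicative, so

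$$
e^{-u_{b-1}}j_{k-1}+e^{u_b}j_{k+1}\ge9j_k\qquad\text{for all }k.
$$

This holds for almost every $x$, and also for $j\equiv1$.

We claim that

$$
u_{b-1}\ge v\quad\Longrightarrow\quad u_b>v+1\qquad\text{for every }v\in[-\beta',\alpha']. \tag{10}
$$

Suppose not. Then $h_k=e^{vk}j_k$ satisfies $h_{k-1}+h_{k+1}\ge(9/e)h_k\ge3h_k$. In particular, $h$ is convex.

Let $v\le0$. If $h$ increased at some step, convexity would give $j_k\ge h_k\to\infty$ as $k\to+\infty$, contrary to (5). So $h$ is nonincreasing, and hence $h_{k-1}\ge2h_k$. That is,

$$
j_k\le e^{-v-\log2}j_{k-1}\qquad\text{for all }k.
$$

The same argument applies to $j\equiv1$ and shows that $-v-\log2\ge0$. Therefore $\beta\le-v-\log2$, contradicting $v\ge-\beta'$. If $v\ge0$, the argument with $k\to-\infty$ gives $\alpha\le v-\log2$, contradicting $v\le\alpha'$. This proves (10).

Whenever $u_{b-1}\ge-\beta'$, apply (10) with $v=\min\{u_{b-1},\alpha'\}$. It follows that $u_1,\dots,u_{B-2}$ consists of three consecutive runs, possibly empty:

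- $n_-$ terms less than $-\beta'$;
- $n_0\le2\Gamma+1$ terms in $[-\beta',\alpha']$;
- $n_+$ terms greater than $\alpha'$.

In particular,

$$
n_-+n_+\ge4\Gamma+3. \tag{11}
$$

**Step 3: The sequence $a_b$ has a peak near $0$.** Let $\bar u=(\alpha'-\beta')/2$. Since $a_{B-1}=e^{B\bar u}a_{-1}$,

$$
\log\frac{a_1}{a_{-1}}=2\bar u-\sum_{b=1}^{B-2}(u_b-\bar u).
$$

If $n_-=0$, the sum is at least $(n_+-n_0)(\alpha'+\beta')/2\ge\alpha'+\beta'$, so $a_1\le e^{-2\beta'}a_{-1}$. Likewise, $n_+=0$ implies $a_{-1}\le e^{-2\alpha'}a_1$. Choose

$$
(k^+,b^+)=\begin{cases}(1,2),&n_-\ge1,\\(-1,1),&n_-=0,\end{cases}\qquad
(k^-,b^-)=\begin{cases}(-1,-2),&n_+\ge1,\\(1,-1),&n_+=0.\end{cases}
$$

By (11), $n_-$ and $n_+$ do not both vanish. In every case $b^-<k^\pm<b^+$, and

$$
a_{b^+}\le e^{-\beta'(b^+-k^+)}a_{k^+},\qquad a_{b^-}\le e^{-\alpha'(k^--b^-)}a_{k^-}. \tag{12}
$$

Moreover, $a^*:=\max\{a_{-1},a_1\}$ equals $\max\{a_{k^-},a_{k^+}\}$.

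Use (9) with $J\equiv1$ and the cutoff of Lemma A.1 with end blocks $b^\pm$. The second sum equals $2\zeta$, so $\ell^{-1}(2a^*-9a^*)+2\zeta\ge0$. Hence

$$
0<a^*\le\ell\zeta/2. \tag{13}
$$

**Step 4: Choice of the end blocks.** If $\beta\le\Gamma$, we keep $b^+$. By (12) and the definition of $\beta$, we have $a_{b^+}j_{b^+}\le a_{k^+}j_{k^+}$.

If $\beta>\Gamma$, so that $\beta'=\Gamma$, we replace $b^+$ by an index in $[2,B-1]$ with $a_{b^+}\le e^{-\Gamma^2}a^*$. When $n_-\ge\Gamma$, the index $\Gamma+1$ works. Otherwise (11) gives $n_+\ge B/2$, and

$$
a_{B/2-1}\le e^{-\alpha'B/2}a_{B-1}=e^{-B\Gamma/2}a_{-1},
$$

so the index $B/2-1$ works.

The left end is symmetric. If $\alpha\le\Gamma$, we keep $b^-$ and have $a_{b^-}j_{b^-}\le a_{k^-}j_{k^-}$. If $\alpha>\Gamma$, we take $b^-=-\Gamma-1$ when $n_+\ge\Gamma$, and $b^-=1-B/2$ otherwise. Then $a_{b^-}\le e^{-\Gamma^2}a^*$.

The indices $k^\pm$ still lie strictly between $b^-$ and $b^+$. The terms of the ends that we kept are therefore absorbed by the negative sum in (8). The terms of the ends that we replaced are bounded using (13). This proves (a).

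**Step 5: Proof of (b).** Suppose $Z=0$ and $Y\ne0$. The shifts of pulses span $\mathcal P$, so some pulse has $y_p\not\equiv0$. Since $\zeta=0$, (13) is impossible, and so some $a_b$ vanishes. Hence $y_p(t_0)=y_p(t_0+L)=0$ for some $t_0$. Take $J\equiv1$ in (9), and let $\psi$ be the indicator of $(t_0,t_0+L]$. The left side equals $-\eta^2\sum_{t_0<t\le t_0+L}y_p(t)<0$, a contradiction. ∎

*Proof (Proposition 5.2):* The pairs $\sum_i\theta_i(G_i,E_i)$ with $\theta_i\ge0$ and $\sum_i\theta_is_i=1$ form a nonempty convex set. Suppose it misses the open convex set $\{G\prec0,\ E\prec\eta^2I\}$. Separation gives $Y\succeq0$ and $Z\succeq0$, not both zero, such that

$$
\operatorname{tr}(YG)+\operatorname{tr}(ZE)\ge\eta^2\operatorname{tr}Z \tag{14}
$$

on the first set. Packets of type $0$ can be added with arbitrarily large weights, so the hypothesis of Lemma 5.3 holds. By part (b), we may normalize $\operatorname{tr}Z=1$.

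We construct a packet of type $1$ that violates (14). For $R>0$, define the bounded function

$$
\hat g=g\,P_{\operatorname{range}Z}\,\mathbf 1_{\{|g|_Z\le R\}}.
$$

Let $p_x$ be the pulse with $p_x(t)=w_t\hat g(T^tx)$ on $I_0$. Its value of $\zeta$ is at most $R^2$. Let $\psi_x$ be the cutoff of Lemma A.1 for the weights $J_t(x)y_{p_x}(t)$, with the end blocks that Lemma 5.3 assigns to $p_x$.

Then $\psi_x(t)p_x(t)=w_t\hat g(T^tx)$ for all $t\in\mathbb Z$. By (3),

$$
\operatorname{tr}(ZE)=\int_{\{|g|_Z>R\}}|g|_Z^2\,d(\mu+\mu^+)\le\frac{\kappa^4}{R^2}.
$$

Here we used $\int|g|_Z^4\,d(\mu+\mu^+)\le\kappa^4$, which follows by diagonalizing $Z$ and applying Jensen's inequality. By Lemma A.1, (8) and (5),

$$
\operatorname{tr}(YG)\le BR^2e^{-\Gamma^2}.
$$

If $\Gamma\ge\gamma\ell$, then $\alpha,\beta\le\Gamma$ and in fact $\operatorname{tr}(YG)\le0$. A large $R$ then contradicts (14).

Otherwise (4) gives $e^{-\Gamma^2/4}\le\eta^2/(16\kappa^2)$. With $R^2=\kappa^2e^{\Gamma^2/2}$, the left side of (14) is at most

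$$
(6\Gamma+7)\kappa^2e^{-\Gamma^2/2}\le11\kappa^2e^{-\Gamma^2/4}<\eta^2 .
$$

This is again a contradiction. ∎

### C. From the Relaxation to a Dictionary

It remains to merge the packets into a single dictionary without increasing its size.

*Proof (Theorem 4.1):* **Step 1: A matrix-valued dictionary.** Take the packets $(s_i,p^i,\psi^i)$ and weights $\theta_i$ of Proposition 5.2. Let $t$ range over a finite interval whose interior contains $I_0$ and the supports of all $\psi_x^i$. Define a matrix $\mathbf D$ with $N$ columns and a vector $\mathbf w$, both with rows indexed by $(i,t)$, by

$$
\mathbf D_{i,t}(T^tx)=\sqrt{\theta_i}\,\psi^i_x(t)\,p^i_xA^t,\qquad \mathbf w_{i,t}=s_i\sqrt{\theta_i}\,w_t .
$$

Let $\mathbf D^0$ consist of the first $d$ columns of $\mathbf D$. Let $U$ be the cyclic shift $(Uv)_{i,t}=v_{i,t+1}$. By (3), the matrix inequalities in (7) say that

$$
\|U(\mathbf D\circ T)c-\mathbf DAc\|<\eta\|\mathbf DAc\|,\qquad
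\|(\mathbf D^0-\mathbf wg)c'\|_{L^2(\mu+\mu^+)}<\eta|c'|
$$

for all nonzero $c\in\mathbb R^N$ and $c'\in\mathbb R^d$.

We have $|\mathbf w|=1$, and $|U\mathbf w-\mathbf w|\le\eta$ by (6). Let $O$ be the plane rotation taking $U\mathbf w$ to $\mathbf w$. Its distance from $I$ in operator norm is at most $\eta$. Thus $V=OU$ is orthogonal, fixes $\mathbf w$, and satisfies

$$
\|V(\mathbf D\circ T)c-\mathbf DAc\|<2\eta\|\mathbf DAc\|.
$$

**Step 2: A scalar-valued dictionary.** Give the affine hyperplane $\Omega=\mathbf w+\mathbf w^\perp$ the standard Gaussian measure centered at $\mathbf w$. Then $\omega^T\mathbf w=1$ on $\Omega$, and $\mathbb E[\omega\omega^T]=I$. The map $\Theta\omega=V^T\omega$ preserves this measure.

Consider $F(x,\omega)=\omega^T\mathbf D(x)$, and let $F^0$ denote its first $d$ entries. Then

$$
F(Tx,\Theta\omega)=\omega^TV\mathbf D(Tx),\qquad F^0-g=\omega^T(\mathbf D^0-\mathbf wg).
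$$

So the inequalities of Step 1 become inequalities for $F$ on the product system. They are open conditions on the joint Gram matrix of $[F,g]$ and its successor. Lemma A.2 therefore gives a Borel map $\tilde D:\mathcal M\to\mathbb R^{1\times N}$, with first $d$ entries $\tilde g$, such that

$$
\|(\tilde D\circ T)c-\tilde DAc\|<2\eta\|\tilde DAc\|,\qquad
\|(\tilde g-g)c'\|_{L^2(\mu+\mu^+)}<\eta|c'| \tag{15}
$$

for all nonzero $c,c'$.

**Step 3: Exact inclusion of $g$.** By (15), $\|\tilde gc'\|_{L^2(\sigma)}\ge(1-\eta)|c'|$. For $f\in\operatorname{span}(\tilde D)$, write the $L^2(\sigma)$-projection of $f$ onto $\operatorname{span}(\tilde g)$ as $\tilde g\,z(f)$. Since $\sigma\le\mu$ and $\sigma\le\mu^+$,

$$
|z(f)|\le\frac{\min\{\|f\|,\|\mathcal Kf\|\}}{1-\eta}.
$$

The linear map $\Lambda f=f+(g-\tilde g)z(f)$ sends each entry of $\tilde g$ to the corresponding entry of $g$. It satisfies

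$$
\|\Lambda f-f\|\le\frac{\eta}{1-\eta}\|f\|,\qquad
\|\mathcal K\Lambda f-\mathcal Kf\|\le\frac{\eta}{1-\eta}\|\mathcal Kf\|. \tag{16}
$$

Let $D=\Lambda\tilde D$, applied entrywise. For $c\ne0$, consider the chain

$$
(D\circ T)c,\qquad(\tilde D\circ T)c,\qquad\tilde DAc,\qquad DAc .
$$

By (15) and (16), all four are nonzero in $L^2(\mu)$. Since $A$ is invertible, $D$ is a dictionary. The sines of the angles between consecutive terms are at most $\eta/(1-\eta)$, $2\eta$ and $\eta/(1-\eta)$. The sine of the angle is a metric on lines, so (1) gives

$$
\sqrt{\mathcal I_C(D)}\le2\eta+\frac{2\eta}{1-\eta}\le0.9\,\varepsilon .
$$

The dictionary $D$ includes $g$ and has size $N$.

Finally, if the original $\mathcal M$ is bounded, polynomials are dense in $L^2(\mu+\mu^+)$. By continuity of the index, the last $N-d$ entries can be replaced by polynomials while keeping $\sqrt{\mathcal I_C}\le\varepsilon$. ∎

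## VI. Sharpness of the Size Bound

We use the trace of the self-commutator $\mathcal K^*\mathcal K-\mathcal K\mathcal K^*$ on a nearly invariant subspace. This device comes from the Berger–Shaw theorem [19] and Voiculescu's treatment of it [20]. In our system the self-commutator is large on a set of very small measure, and including the state forces the dictionary to see that set.

*Proof (Theorem 4.2):* Let $s=\min\{\gamma_0/\varepsilon,\sqrt{\log(\kappa_0/\varepsilon)}\}$ and $m=\lfloor\max\{1,s\}/\varepsilon\rfloor$. Put $\vartheta=\varepsilon^2$ if $s\ge1$, and $\vartheta=0$ otherwise. For $k=0,\dots,m-1$, with indices read modulo $m$, define probabilities $\rho_k$ and ratios $q_k$ by

$$
\rho_k\propto e^{\vartheta k(m-k)},\qquad q_k=\frac{\rho_{k+1}}{\rho_k}=e^{\vartheta(m-2k-1)} .
$$

Using $se^{s^2/4}\le e^{s^2}$, we obtain

$$
|\log q_k|\le\vartheta m\le\gamma_0\le1,\qquad \rho_0^{-1}\le me^{\vartheta m^2/4}\le\kappa_0/\varepsilon^2. \tag{17}
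$$

**The system.** Let $H=100\varepsilon/\sqrt{\rho_0}$, and let $r>0$ be small. Shell $k$ is the set $r_k\le|x|\le r_k+r$, where $r_0=1+H$ and $r_k=1+2kr$ for $k\ge1$. Let $\mathcal M$ be the union of the shells. The measure $\mu$ gives shell $k$ mass $\rho_k$, with independent uniform radius and direction.

The map $T$ translates shell $k$ radially onto shell $k-1$. It then rotates the $(x_1,x_2)$-plane by an irrational multiple of $\pi$ in $(0,r)$. This is a real-analytic diffeomorphism whose periodic points form a null set. On shell $k$ we have $d\mu^+/d\mu=q_k$, so $\gamma\le\gamma_0$.

Let $\xi=\sqrt n\,x/|x|$, so that $\mathbb E[\xi\xi^T]=I$ and $\mathbb E(c^T\xi)^4\le3|c|^4$. Rescale the observables to $g_i=\sqrt n\,x_i$, and let $\mathbf 1_k$ be the indicator of shell $k$. As $r\to0$, uniformly on $\mathcal M$,

$$
g_i=(1+H\mathbf 1_0)\xi_i+o(1),\qquad\mathcal Kg_i-g_i=100\varepsilon\,v_i+o(1),
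$$

where $v_i=\rho_0^{-1/2}(\mathbf 1_1-\mathbf 1_0)\xi_i$.

By (17), $H\rho_0^{1/4}\le100\sqrt\varepsilon\,\kappa_0^{1/4}\le\kappa_0^{1/4}$. Since $\mu+\mu^+\le(1+e)\mu$ and $\sigma\ge\mu/e$,

$$
\kappa\le e^{1/2}(3+3e)^{1/4}\big(1+\kappa_0^{1/4}\big)+o(1).
$$

For $\kappa_0\ge10$ and small $r$, this is less than $\kappa_0$.

**The dictionary sees shell $0$.** Let $D$ include $g$, have size $N$, and satisfy $\sqrt{\mathcal I_C(D)}\le\varepsilon$. Let $P$ be the projection onto its span. By (1),

$$
\|(I-P)\mathcal Kf\|\le\varepsilon\|\mathcal Kf\|\le\sqrt e\,\varepsilon\|f\|\qquad\text{for }f\in\operatorname{span}(D). \tag{18}
$$

Apply this to $f=g_i$, whose norm is at most $1.01+o(1)$. For small $r$, independently of $D$, we get

$$
\|(I-P)v_i\|\le0.02,\qquad i=1,\dots,d. \tag{19}
$$

**Case (i): $s\ge1$.** The functions $\varphi_i=\rho_0^{-1/2}\mathbf 1_0\xi_i$ are orthonormal. They satisfy $\langle\varphi_i,v_i\rangle=-1$, and $\|v_i\|^2=1+q_0<4$. By (19), $1\le2\|P\varphi_i\|+0.02$, so $\|P\varphi_i\|^2\ge1/5$.

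The operator $Q=\mathcal K^*\mathcal K-\mathcal K\mathcal K^*$ is multiplication by $q_k-q_{k-1}$ on shell $k$. This number is at least $2\varepsilon^2(m-1)$ for $k=0$, and at least $-2e\varepsilon^2$ otherwise. Hence

$$
\operatorname{tr}(PQP)\ge\tfrac25\varepsilon^2(m-1)d-2e\varepsilon^2N .
$$

In terms of Hilbert–Schmidt norms, (18) gives

$$
\operatorname{tr}(PQP)=\|(I-P)\mathcal KP\|_{HS}^2-\|(I-P)\mathcal K^*P\|_{HS}^2\le e\varepsilon^2N .
$$

Together these give $N\ge d(m-1)/21$.

**Case (ii): $s<1$.** Now $\mathcal K$ is unitary and $\|v_i\|^2=2$. By (19), the first inequality in (18), and induction,

$$
\|(I-P)\mathcal K^kv_i\|\le0.02+\sqrt2\,k\varepsilon<1\qquad\text{for }0\le k\le m/2 .
$$

For even $k$ in this range and $1\le i\le d$, the functions $\mathcal K^kv_i/\sqrt2$ are orthonormal. The projection of each has squared norm at least $1/2$. Hence $N=\operatorname{tr}P\ge dm/8$.

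In both cases $N\ge d(m-1)/21\ge d(1+s)/(50\varepsilon)$, as claimed. ∎

## VII. Conclusions

Under Assumption 3.2, the only obstruction to driving the consistency index to zero with the state in the dictionary is a failure of essential injectivity. For essentially injective systems with a fixed moment ratio, $O(n\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})$ functions suffice, and this order cannot be improved in the worst case. The dictionaries we construct may oscillate rapidly. We have not determined the size needed under a regularity constraint, or when periodic points carry positive mass.

## Appendix A. Auxiliary Results

The first lemma uses the standard test function for weighted Hardy inequalities; compare [21]. The blocks $I_b$ and the numbers $\eta,\ell$ are those of Section V.

**Lemma A.1** *(Cutoffs Adapted to a Weight):* Let $W_t\ge0$ for $t\in\mathbb Z$, and let $\bar W_b$ be its geometric mean over $I_b$. For integers $b^-<b^+$ there is a function $\psi:\mathbb Z\to[0,1]$, Borel in $W$, that vanishes outside $I_{b^-}\cup\dots\cup I_{b^+}$, equals $1$ on the blocks strictly between $b^-$ and $b^+$, and satisfies

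$$
\sum_tW_t\big[(\nabla\psi(t))^2-\eta^2\psi(t)^2\big]\le\frac1\ell\Big(\bar W_{b^-}+\bar W_{b^+}-9\sum_{b^-<b<b^+}\bar W_b\Big).
$$

*Proof:* Let $\psi$ rise from $0$ at $b^-\ell$ to $1$ at $(b^-+1)\ell$, with increments proportional to $1/W_t$. The cost is

$$
\sum_{t\in I_{b^-}}W_t(\nabla\psi(t))^2=\Big(\sum_{t\in I_{b^-}}W_t^{-1}\Big)^{-1}\le\frac{\bar W_{b^-}}{\ell},
$$

because the harmonic mean is at most the geometric mean. If some $W_t$ in the block vanishes, make the whole jump at the first such $t$, at no cost. Descend across $I_{b^+}$ in the same way. Each intermediate block contributes $-\eta^2\sum_{t\in I_b}W_t\le-\eta^2\ell\,\bar W_b\le-9\bar W_b/\ell$. ∎

The second lemma is a Rokhlin-type statement. Its proof by random labels on a fine partition follows the idea of Abért and Weiss [22], who treat invariant measures.

**Lemma A.2** *(Simulating an Independent System):* Let $T$ be a Borel bijection, without periodic points, of a standard Borel space $\mathcal M$. Let $\mu$ be a probability measure on $\mathcal M$ without atoms. Let $\Theta$ be a measure-preserving Borel bijection of a standard probability space $(\Omega,\mathbb P)$. Let $F$ be a row of Borel functions on $\mathcal M\times\Omega$ such that $F$ and $F^+(x,\omega)=F(Tx,\Theta\omega)$ lie in $L^2(\mu\times\mathbb P)$.

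Then there are Borel maps $\tau:\mathcal M\to\Omega$ such that, for $f(x)=F(x,\tau(x))$, the Gram matrix of $[f,f\circ T]$ is arbitrarily close to that of $[F,F^+]$.

*Proof:* Fix an integer $R\ge3$. Take a refining sequence of finite Borel partitions that separates points. Give each cell of the $k$th partition a uniform priority in $[0,1]$ and a label with law $\mathbb P$, all independent.

Let $t(x)$ be the first time in $\{0,\dots,R-1\}$ at which the cell of $T^tx$ has the highest priority. Set

$$
\tau(x)=\Theta^{-t(x)}\big(\text{label of the cell of }T^{t(x)}x\big).
$$

For every $x$, the random variable $\tau(x)$ has law $\mathbb P$.

Since $\mu$ has no atoms, $\mu\times\mu$-almost every pair $x,x'$ lies on two different orbits. For such a pair and large $k$, the two orbit segments meet disjoint sets of cells, so $\tau(x)$ and $\tau(x')$ are independent. For bounded $\phi$, the variance of $\int\phi(x,\tau(x))\,d\mu$ therefore tends to zero as $k\to\infty$. By truncation, this integral converges in mean to $\int\phi\,d(\mu\times\mathbb P)$ for every integrable $\phi$. In particular, the Gram matrix of $[F(x,\tau(x)),F^+(x,\tau(x))]$ converges in mean to that of $[F,F^+]$.

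It remains to compare $F^+(x,\tau(x))$ with $f(Tx)$. For each $x$ and large $k$, the points $x,\dots,T^Rx$ lie in distinct cells. Unless the highest of their priorities occurs at an endpoint, $\tau(Tx)=\Theta\tau(x)$, and then $f(Tx)=F^+(x,\tau(x))$. With $x$ drawn from $\mu$, the two therefore differ with probability at most $3/R$ for large $k$. Both have the same square-integrable law as $F^+$. By uniform integrability, their expected squared $L^2(\mu)$-distance tends to zero as $k\to\infty$ and then $R\to\infty$.

By Markov's inequality, some realization of the priorities and labels makes both errors as small as required. ∎
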